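# Liveness for Affine Nets: A Dichotomy for Finite Monoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a finite set $M$ of square matrices over $\mathbb N$, and consider vector addition systems with states that may also apply the matrices of $M$ to a fixed tuple of counters. We define a decidable condition on $M$, *tameness*, under which repeated coverability, and hence LTL model checking, is decidable. Tameness is also necessary when $M$ generates a finite monoid, when it consists of weighted transfers, and when it consists of weighted copies. We then compare liveness with forward analysis. For every $M$, decidability of liveness forces all nets over $M$ to be cover-flattable, so that the Clover procedure of Finkel and Goubault-Larrecq terminates on them. The converse holds for transfers and for copies, but fails for a set of two $3\times3$ matrices. Computability of the clover therefore does not imply decidability of liveness.

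## 1. Introduction

### Context

Petri nets with resets, transfers or copies are well-structured transition systems (WSTS), and their coverability problem is decidable. Finkel and Goubault-Larrecq [FG12] developed a forward analysis of WSTS that looks for the *clover*, a finite description of all coverable states. They proved that their procedure terminates exactly on the *cover-flattable* systems.

Liveness was one of their motives. Section 5 of [FG12] asserts, following Emerson and Namjoshi [EN98], that liveness can be model-checked whenever the clover is computable, and the conclusion proposes to build liveness checking on the clover. This raises two questions about the affine counter systems to which their theory is applied. For which operations is liveness decidable? How does the answer relate to flattability?

### State of the Art

LTL model checking is decidable for Petri nets [Esp94], even with one zero test [BFLZ12]. It is undecidable for broadcast protocols [EFM99] and lossy counter machines [May03]. Under effectiveness hypotheses, it is decidable for trace-bounded WSTS [CFS16] and for very-WSTS [BFG20]. The latter paper lists post-self-modifying nets as an open case.

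The influence of the available operations has been studied for other problems. Boundedness is decidable with two resettable places and undecidable with three [DJS99]. Akshay *et al.* [ACDJS17] study hierarchically ordered inhibitor, reset and transfer arcs. Blondin and Raskin [BR21] classify reachability for classes of matrices closed under renaming of counters. Such classes cannot distinguish one reset from many, which is why we fix the set of matrices itself.

### Our Contribution

First, we define tameness (Section 3). Roughly, every periodic sequence of matrices must contain a factor $A\cdots A$ whose product is entrywise at least $A$. This is required only of certain blocks of the matrices.

Second, we prove that liveness is decidable for every tame set (Section 4).

Third, we prove the converse for finite monoids (Section 5), the usual setting of acceleration theory [FL02]. The resulting classification, Theorem 5.5, is our main result.

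Finally, we show that decidable liveness implies cover-flattability, and that the reverse implication is false (Section 6). Section 7 gives complete answers for several further families, with arbitrary weights. We do not classify all sets that generate an infinite monoid.

Several ideas are borrowed. The shape of the condition recalls the unavoidability criterion of Bucher, Ehrenfeucht and Haussler [BEH85]. Enumerating downward-closed invariants comes from [GRV06], and Lemma 4.3 is modelled on Colcombet's splits [Col10]. Detecting losses with a budget goes back to [DJS99, May03]. Enforcing many zero tests through one sum is the controlling-counter technique of [CO21].

## 2. Preliminaries

### 2.1. Affine Nets

Throughout, $M$ is a finite subset of $\mathbb N^{d\times d}$, and $K\ge1$ bounds its entries. Vectors and matrices are compared entrywise, and $e_i$ is the $i$th unit vector.

An *$M$-net* has a finite set $Q$ of control states, $d$ *special* counters, and any number $k$ of *ordinary* counters. Each transition moves between two control states and is of one of two kinds:

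- a *translation* $x\mapsto x+b$, with $b\in\mathbb Z^{d+k}$, enabled when the result is non-negative;
- a *matrix step* $x\mapsto(A\oplus I_k)x$, with $A\in M$.

A map $x\mapsto(A\oplus I_k)x+b$ with an upward-closed domain is simulated by subtracting and restoring a minimal element of the domain, applying $A$, and adding $b$. Two states are comparable only if they have the same control state.

The *liveness problem for $M$*, or repeated coverability, takes an $M$-net, an initial state and a control state $q_f$. It asks whether some run visits $q_f$ infinitely often. Since $M$-nets are closed under products with Büchi automata, it is decidable iff LTL model checking over transition labels is.

Words of transitions act from left to right. For a word $w$ and a set $X$ of counters, $w[X]$ is the set of rows in which the linear part of $w$ has a non-zero entry in some column of $X$. The map $X\mapsto w[X]$ is the *pattern* of $w$. We use the same notation for words over $M$. Every word has a power with idempotent pattern. For an idempotent pattern, since a long path repeats a vertex,

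$$j\in w[i]\ \Longrightarrow\ \text{there is } c\in w[i] \text{ with } c\in w[c] \text{ and } j\in w[c]. \tag{1}$$

### 2.2. Covers and Invariants

Transitions extend continuously to the *$\omega$-states* $Q\times\mathbb N_\omega^{d+k}$, with $0\cdot\omega=0$. Let $\omega(\nu)$ be the set of counters equal to $\omega$ in $\nu$. Then $\omega(w(\nu))=w[\omega(\nu)]$. If $g(\nu)\ge\nu$, the acceleration $g^\infty(\nu)=\sup_n g^n(\nu)$ is a fixed point of $g$.

The *cover* is the downward closure of the reachability set. An *invariant* is a set of $\omega$-states that is closed under the transitions and is the downward closure of finitely many *generators*. One can decide whether a finite set generates an invariant. The clover generates an invariant whose finite states are exactly the cover [FG12, Propositions 3.7 and 3.9, Lemma 5.2].

A net is *cover-flattable* if, for each initial state, there are words $w_1,\dots,w_r$ such that every reachable state is below a state reached along $w_1^*\cdots w_r^*$. This is equivalent to termination of the Clover procedure [FG12, Theorems 5.26 and 6.5].

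A *lasso* is a finite state $m$ with a non-empty word $w$ that visits $q_f$ and satisfies $w(m)\ge m$. A set *contains* the lasso if it contains $m$. By Dickson's Lemma and monotonicity, a liveness instance is positive iff the cover contains a lasso.

### 2.3. Two Known Theorems

**Theorem 2.1** (Reinhardt [Rei08]). *Reachability is decidable for vector addition systems with states and nested zero tests. Here each test checks that all counters in one of the sets of a chain $Z_1\subseteq\dots\subseteq Z_h$ are zero.*

**Theorem 2.2** (Simon [Sim90]). *Given a morphism $\varphi$ from $\Sigma^+$ to a finite semigroup, one can compute $H$ such that every word has a factorization tree of height at most $H$. In such a tree the leaves are letters, each inner node is the concatenation of its children, and the children of a node with more than two children all have the same idempotent image.*

## 3. Tame Sets of Matrices

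### 3.1. Motivation

One can simulate a matrix step $A$ by moving all tokens to a bank of auxiliary counters, testing the original counters for zero, and unloading the bank through the columns of $A$. Checking that the bank has been emptied would need a second, independent zero test.

That test can be omitted if the product from this occurrence of $A$ to the next use of the bank is at least $A$. A forgotten token is then worth no more in the simulation than in the net.

Not all counters need this treatment. Along a suitable lasso, some are bounded and others are as large as we please. Zones record this distinction.

### 3.2. Zones and Obstructions

A *zone* is a pair $(S,\Omega)$ with $\Omega\subseteq S\subseteq\{1,\dots,d\}$. The counters in $S\setminus\Omega$ are *active*. The *zone graph* has an edge $a$ labeled $A\in M$ from $(S,\Omega)$ to $(S',\Omega')$ whenever
$$A[S]\subseteq S'\quad\text{and}\quad A[\Omega]\subseteq\Omega'.$$
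The *block* $\langle a\rangle$ is the submatrix of $A$ with columns $S\setminus\Omega$ and rows $S'\setminus\Omega'$. Empty blocks count as zero.

For a path $u=a_1\cdots a_n$, put $\langle u\rangle=\langle a_n\rangle\cdots\langle a_1\rangle$. Since no token leaves $S$ or $\Omega$, this is the corresponding submatrix of the product of the labels.

A zone is *flushable* if $v[S]\subseteq\Omega$ for some $v\in M^*$. A *cycle* is any non-empty closed path. For a cycle $a_1\cdots a_n$ we write $B_t=\langle a_t\rangle$ and $W_t=B_tB_{t-1}\cdots B_{t-n+1}$, with indices modulo $n$.

**Definition 3.1** (Tame). An *obstruction* is a cycle of flushable zones such that
$$W_t^{\,r}B_t\not\ge B_t\qquad\text{for all } t \text{ and all } r\ge1 .$$
It is *torsion* if $W_n$ has finitely many powers, and *nilpotent* if some power of $W_n$ is zero. The set $M$ is *tame* if it has no obstruction.

Powers and rotations of an obstruction are obstructions of the same kind. An inequality $W_t^{\,r}B_t\ge B_t$ persists when $r$ is replaced by a positive multiple. A cycle with nilpotent product has flushable zones, so it is an obstruction iff none of its blocks is zero. In particular, the existence of a nilpotent obstruction depends only on the patterns of the matrices.

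Let $\varphi(u)$ consist of the source and target of the path $u$, together with $\langle u\rangle$ truncated entrywise at $K$. Sending non-paths to an added zero, and the empty word to an added identity, makes $\varphi$ a morphism to a finite monoid. Whether $\langle u\rangle\ge\langle a\rangle$ holds for an edge $a$ depends only on $\varphi(u)$ and $a$.

**Proposition 3.2.** *Tameness is decidable.*

*Proof.* Flushability can be tested in the finite monoid of patterns. Whether $u$ is an obstruction is determined by the set of triples $(\varphi(p),a,\varphi(s))$ with $u=pas$. There are finitely many such sets, and the set for $ua$ is computable from the set for $u$. We can therefore list all those that occur. ∎

### 3.3. Cuts

Let $w$ be a non-empty word of transitions with idempotent pattern, and let $w[\Omega]=\Omega$. Put $S=\{i\mid w[i]\subseteq\Omega\}$. For each factorization $w=ps$, put
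$$\Omega_p=p[\Omega],\qquad S_p=\{i\mid s[i]\subseteq S\}.$$

**Lemma 3.3.**

1. *The pair $(S_p,\Omega_p)$ equals $(S,\Omega)$ at both ends of $w$ and is unchanged by translations. The set $S_p\setminus\Omega_p$ contains only special counters. Restricted to the special counters, these pairs are flushable zones, and the matrix steps of $w$ follow edges between them.*
2. *If $M$ has no nilpotent obstruction, then $w$ has a* cut*: a factorization $w=pts$, with $t$ a transition, such that $t[S_p]\subseteq\Omega_{pt}$.*

*Proof.* By idempotence, $w[i]\subseteq S$ iff $i\in S$, which gives the claim about the ends. We have $s[\Omega_p]=\Omega\subseteq S$, so $\Omega_p\subseteq S_p$. The inclusions that define edges are immediate. An ordinary counter is in $S_p$ iff it is in $\Omega$. The word $swp$ maps $S_p$ into $\Omega_p$, which gives flushability.

If $w$ has no matrix step, then $S=\Omega$ and any transition gives a cut. Otherwise the matrix steps form a cycle, whose product is zero because $w[S]\subseteq\Omega$. One of its blocks is then zero, and this gives a cut. ∎

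## 4. Deciding Liveness for Tame Sets

### 4.1. Lassos at Limit States

A *limit loop* is an $\omega$-state $\mu$ with a non-empty word $w$ that has idempotent pattern, visits $q_f$, and satisfies $w(\mu)\ge\mu$ and $\omega(w(\mu))=\omega(\mu)$.

Fix the finite counters at their values in $\mu$. On the counters in $\omega(\mu)$, the word $w$ then acts as an affine map $x\mapsto Wx+b$. Call $c\in\omega(\mu)$ *critical* if row $c$ of $W$ is the transpose of $e_c$. The loop is *solvent* if $b(c)\ge0$ for every critical $c$.

**Lemma 4.1.** *If $(\mu,w)$ is a solvent limit loop, there is a lasso $(m,w)$ with $m\le\mu$.*

*Proof.* Let $y(c)=2$ if $W(c,c)>0$, and $y(c)=1$ otherwise. We claim that $(Wy)(j)>y(j)$ for every non-critical $j$. This is clear if $W(j,j)>0$. Otherwise, row $j$ is non-zero because $w[\omega(\mu)]=\omega(\mu)$. By (1), it has a non-zero entry in a column $c$ with $y(c)=2$, and the claim follows.

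Let $m$ be $\mu$ with its infinite part replaced by $Ny$. Along $w$, counters that are finite in the run from $\mu$ keep their values, while the others tend to infinity with $N$. For large $N$, the word $w$ is therefore fireable from $m$, and $W(Ny)+b\ge Ny$. ∎

We need a way to compute $b(c)$ for critical $c$. Every counter equal to $\omega$ during the run is fed from $\omega(\mu)$, and the total weight with which $\omega(\mu)$ feeds $c$ is $1$. So there is a unique *track* from $c$ back to $c$: a choice of one infinite counter at each step, each feeding the next. Each has the previous one as its only infinite source, with weight $1$. Hence $b(c)$ is the sum of the translations applied to the track and of the amounts that finite counters add to it at matrix steps.

**Lemma 4.2.** *Let $M$ be tame. Let $J$ be an invariant that contains a lasso, and let $L$ bound the finite entries of its generators. Then there is a solvent limit loop $(\mu,w)$ such that $\mu\in J$ has finite entries at most $dKL$. Moreover, the states of its run can be given flushable zones, the same at both ends, so that:*

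- *translations keep the zone, and matrix steps follow edges;*
- *the second component of the zone is the set of infinite special counters;*
- *every finite counter that is not active has value at most $L$.*

*Proof.* Take a lasso $(m,w)$ in $J$, and replace $w$ by a power with idempotent pattern. The set of all $\mu\in J$ with $\mu\ge m$ and $w(\mu)\ge\mu$ is closed under suprema of chains. Let $\mu$ be maximal in it. Since $w(\mu)$ is also in the set, $w(\mu)=\mu$. Apply Lemma 3.3 with $\Omega=\omega(\mu)$, so that $\Omega_p=\omega(p(\mu))$.

Let $w=ps$ and $i\notin S_p$, and suppose that $p(\mu)(i)>L$. A generator above $p(\mu)$ is infinite at $i$, so $p(\mu)+e_i\in J$. As $i\notin S_p$, the set $(sw)[i]$ is not contained in $\Omega$. By (1) and $w[\Omega]=\Omega$, it contains some $c\notin\Omega$ with $c\in w[c]$. Firing $sw$ from $p(\mu)+e_i$ shows that $\mu+e_c\in J$. Also $w(\mu+e_c)\ge\mu+e_c$, which contradicts maximality. So all counters outside $S_p$ are at most $L$.

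Now take a cut $w=pts$, and put
$$\mu'=(pt)(\mu),\qquad m'=(pt)(m),\qquad w'=swpt .$$
If $t$ is a matrix step, the finite counters of $\mu'$ are fed only from outside $S_p$, so they are at most $dKL$. If $t$ is a translation, none of them is active, so they are at most $L$.

The word $w'$ has idempotent pattern and fixes $\mu'$, and its run inherits the zones. Finally, $m'\le\mu'$ and $w'(m')\ge m'$. Let $x$ agree with $m'$ on $\omega(\mu')$ and with $\mu'$ elsewhere. For critical $c$ we get $x(c)+b(c)=w'(x)(c)\ge m'(c)=x(c)$. So $(\mu',w')$ is solvent. ∎

### 4.2. Assigning Banks

Let $\Gamma$ be a finite set of *banks*, each with an integer *level*. A labeling of the positions of a path $a_1\cdots a_n$ by banks is *admissible* if the following holds. Whenever $t<t'$ carry the same bank, and no position between them has a higher level,
$$a_t=a_{t'}\quad\text{and}\quad\langle a_t\cdots a_{t'}\rangle\ge\langle a_t\rangle .$$

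**Lemma 4.3.** *For tame $M$, one can compute a finite set of banks with which every path of flushable zones has an admissible labeling.*

*Proof.* Apply Theorem 2.2 to $\varphi$. By induction on $h$, we construct a finite set of banks of levels at most $h$ that serves all paths with a tree of height at most $h$. One bank of level $0$ serves single edges.

Consider a node with children $u_1,\dots,u_r$. Label each $u_l$ by induction, and tag its banks with the parity of $l$, keeping their levels. This suffices if $r\le2$.

Otherwise all children have the same idempotent image, so they are cycles. By tameness, each has a factorization $u_l=p_la_ls_l$, with $a_l$ an edge, such that
$$\langle a_l\,s_l\,u_l^{\,j}\,p_l\,a_l\rangle\ge\langle a_l\rangle \tag{2}$$
for some $j\ge1$. Relabel this occurrence of $a_l$ by a new bank $(l\bmod2,\ \varphi(p_l),\ a_l,\ \varphi(s_l))$ of level $h$.

Two positions with the same new bank lie in non-adjacent children. The factor that they delimit has the same image under $\varphi$ as the path in (2), so it satisfies the required inequality. Two positions with the same old bank in different children are separated by a position of level $h$. Within one child, levels have only increased, so the induction hypothesis applies. ∎

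### 4.3. The Decision Procedure

**Proposition 4.4.** *For tame $M$, one can decide whether an invariant $J$ contains a lasso.*

*Proof.* We build a system with nested zero tests that guesses a limit loop as in Lemma 4.2. There are finitely many choices of $\mu$ and of the initial zone. The finite control stores:

- these choices, the current control state and zone, and whether $q_f$ has been seen;
- the exact set of infinite counters, and the values, at most $L$, of the finite counters that are not active;
- the linear part of the word read so far, truncated at $2$;
- the current positions of guessed tracks, at most one starting from each $c\in\omega(\mu)$;
- for each bank $\gamma$, either a mark *empty*, or the edge at its last use together with $\varphi(u_\gamma)$. Here $u_\gamma$ is the path that starts with that use and ends at the present step.

The counters are a working vector $y$, a vector $z_\gamma$ for each bank, and an integer counter for each track. Integer counters are represented as differences of two counters. Initially $y$ is the active part of $\mu$, and all other counters are zero.

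A translation acts directly on $y$, on the stored values and on the track counters.

For a matrix step $A$, the system guesses an edge $a$ labeled $A$, the next track positions, and a bank $\gamma$. It checks that $\gamma$ is marked empty, or that its last edge was $a$ and $\langle u_\gamma a\rangle\ge\langle a\rangle$. It then proceeds as follows.

1. It moves tokens from $y$ to $z_\gamma$. A token of counter $i$ adds $A(c,i)$ to the counter of each track whose next position is the special counter $c$.
2. It tests $y$ and all banks of lower level than $\gamma$ for zero, and marks those banks empty.
3. Any number of times, it subtracts some $e_i$ from $z_\gamma$ and adds $\langle a\rangle e_i$ to $y$.
4. It adds the contributions of the stored values to $y$ and to the track counters, and computes the new stored values. By the definition of edges, these depend only on the old stored values.

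The zero tests are nested. At the end, the system checks that the zone is the initial one and that the conditions for a limit loop hold, using $y$ for the active counters. It also checks that each critical $c$ has a track that has returned to $c$ with a non-negative counter. It then empties all counters. Acceptance is decidable by Theorem 2.1.

If $J$ contains a lasso, the system accepts. It follows the loop of Lemma 4.2, uses the labeling of Lemma 4.3, and always unloads the bank completely.

Conversely, consider an accepting computation, and let $x$ be the active part of the true run from $\mu$. We claim that at all times
$$x\ \ge\ y+\sum_\gamma\langle u_\gamma\rangle z_\gamma, \tag{3}$$
where banks marked empty contribute nothing. Translations preserve (3), and (3) shows that they are fireable in the true run. At a matrix step, the check on $\gamma$ gives
$$\langle a\rangle y+\langle u_\gamma a\rangle z_\gamma\ \ge\ \langle a\rangle(y+z_\gamma).$$
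So (3) holds after loading the bank, with $u_\gamma$ now equal to $a$. Unloading leaves the right-hand side unchanged, and the stored values contribute equally to both sides.

By (3) we have $y\le x$, so each track counter is at most the true sum along its track. The guessed word thus forms a solvent limit loop at $\mu$, and Lemma 4.1 gives a lasso in $J$. ∎

**Theorem 4.5.** *Liveness is decidable for every tame $M$, by an algorithm that is uniform in $M$.*

*Proof.* Run two searches in parallel. The first looks for a reachable lasso. The second enumerates the invariants that contain the initial state, and uses Proposition 4.4 to look for one without a lasso. Every such invariant contains the cover, so both searches are sound. The first succeeds on positive instances. On negative instances, the second succeeds at the latest when it meets the invariant generated by the clover. ∎

## 5. Torsion Obstructions and Undecidability

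We carry one integer around an obstruction, multiplying and dividing it on the way. The difficulty is that tokens left behind may return later, possibly in several copies.

### 5.1. Stages

Fix a torsion obstruction. Replace it by a power, of length $n$, so that every $W_t$ is an idempotent matrix. We write $E$ for whichever $W_t$ fits the context, so that $BE=EB$ for each block $B$.

At each position, partition the active counters into three sets:

- $D$, those whose column in $E$ is zero;
- $C$, those $c$ with $E(c,c)>0$;
- $U$, all the others.

**Lemma 5.1.** *The rows of $E$ indexed by $U$ are zero. If an integer vector $x$ vanishes on $U$, then $x-Ex$ is supported on $D$, and $Bx$ vanishes on $U$ for the next block $B$.*

*Proof.* Idempotence gives $E(c,c)=1$ for $c\in C$. Suppose that $c\in C$, $j\ne c$ and $E(c,j)>0$. For every $i$,
$$E(c,i)\ \ge\ E(c,c)E(c,i)+E(c,j)E(j,i),$$
so row $j$ is zero. By (1), this applies to every $j\in U$. It cannot apply to any $j\in C$, so $E$ is the identity on $C\times C$. The claim about $x-Ex$ follows.

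For $i\in D$ we have $EBe_i=BEe_i=0$, so $Be_i$ is supported on $D$. For $i\in C$ we have $Be_i\le BEe_i=EBe_i$, which vanishes on $U$. ∎

**Lemma 5.2.** *Some power of a rotation of the obstruction splits into non-empty* stages*, indexed by $s$ modulo some $m\ge1$, as follows. Stage $s$ has a block product $P_s$, an input counter $i_s\notin C$, an output vector $v_s=P_se_{i_s}$, and a counter $j_s\ne i_{s+1}$ such that either*

- *(α) $j_s\in U$ and $v_s(j_s)>0$; or*
- *(β) $v_s$ vanishes on $U$, and $v_s(j_s)>(Ev_s)(j_s)$.*

*Moreover, if $Ev_s\neq0$, then the $D$-columns of the first block of stage $s$ are zero.*

*Proof.* Call a vector $v\ge0$ *deficient* if $Ev\not\ge v$. We define the *entries* of a block $B$. If $B$ has non-zero $D$-columns, its entries are their indices. Otherwise they are the counters $i$ for which $Be_i$ is deficient. Such counters exist because we have an obstruction, and they lie in $U$ because $Be_c\le EBe_c$ for $c\in C$. In both cases, $Be_i$ is deficient for every entry $i$.

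Next we define the *witnesses* of a deficient vector $v$. If $v$ does not vanish on $U$, they are the $j\in U$ with $v(j)>0$. Otherwise they are the $j$ with $v(j)>(Ev)(j)$, and these lie in $D$.

Start a stage at an entry $i$ of some block, and follow the image $v$ of $e_i$ through the blocks. If some witness of $v$ differs from some entry of the next block $B$, end the stage, and start the next one at that entry.

Otherwise $v$ has a single witness $j$, which is the only entry of $B$. We then extend the stage by $B$, and check that $Bv$ is still deficient.

- If $j\in U$, the $D$-columns of $B$ are zero. The vector $v-v(j)e_j$ vanishes on $U$, so Lemma 5.1 gives $Bv-EBv=v(j)(Be_j-EBe_j)$.
- If $j\in D$, then $q=v-Ev$ is supported on $D$, and $j$ indexes the only non-zero $D$-column of $B$. So $Bv-EBv=q(j)Be_j$.

In both cases $Bv-EBv$ has a positive coordinate.

Every stage ends, since after $n$ blocks we would have $v=Ee_i$, which is not deficient. Eventually two stages start at the same position with the same entry, and this closes the cycle. Finally, $Ev_s\ne0$ implies $i_s\notin D$, which gives the last claim. ∎

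### 5.2. Balanced Rounds Are Exact

A *round* runs through stages $1,\dots,N$, where $m$ divides $N$, and starts with all active counters at zero. Before stage $s$ it inserts $c_s$ copies of $e_{i_s}$. After stage $s$ it extracts $c'_s$ copies of $v_s$. This extraction may be interleaved with the next insertion. All counters must remain non-negative.

Put $\delta_s=c_s-c'_s$, with $c_s=c'_s=0$ for $s>N$. Before stage $s+1$, the active vector is $c_{s+1}e_{i_{s+1}}+r_s$, where
$$r_0=0,\qquad r_s=P_sr_{s-1}+\delta_sv_s .$$
We use this recurrence for all $s\ge1$. Then
$$r_s(j)\ge0\ \text{ for } j\ne i_{s+1},\qquad r_s\ge0\ \text{ for } s\ge N. \tag{4}$$

A finite family of rounds is *balanced* if, for each residue class modulo $m$, the sum of the $\delta_s$ over that class and over all rounds is zero.

**Lemma 5.3.** *In a balanced family, every $\delta_s$ is zero.*

*Proof.* We have
$$r_s-Er_s=\sum_{s'\le s}\delta_{s'}\,P_s\cdots P_{s'+1}(v_{s'}-Ev_{s'}).$$
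The product of $m$ consecutive stages is $E$, so the terms with $s-s'\ge m$ vanish. When we sum over all $s$ in one residue class, each $\delta_{s'}$ therefore occurs once, multiplied by a vector that depends only on $s'\bmod m$. Balance gives, for each class,
$$\sum_{\text{rounds}}\ \sum_{s\text{ in the class}}(r_s-Er_s)=0. \tag{5}$$
Likewise, the coefficient of $\delta_{s'}$ in $Er_N$ depends only on $s'\bmod m$. So the vectors $Er_N$ sum to zero over all rounds. They are non-negative, hence
$$Er_N=0\quad\text{in every round.} \tag{6}$$

*Stages of type (α).* Here $(Er_s)(j_s)=0$, so (4) and (5) give $r_s(j_s)=0$. Suppose that some such stage has $\delta_s\ne0$, and take the first one in its round. By Lemma 5.1, $P_sr_{s-1}$ vanishes on $U$. Then $r_s(j_s)=\delta_sv_s(j_s)\ne0$, a contradiction. It follows that every $r_s$ vanishes on $U$.

*Stages of type (β) with $Ev_s\ne0$.* Suppose that some such stage has $\delta_s\neq0$, and now take the last one in its round. Then $Er_{s+lm}=Er_s$ for all $l\ge0$, so $Er_s=0$ by (6).

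Put $y=P_sr_{s-1}$. The first block of the stage annihilates $r_{s-1}-Er_{s-1}$, which is supported on $D$. Hence $y=P_sEr_{s-1}=Ey$. The vector $Er_{s-1}$ depends only on the $C$-coordinates of $r_{s-1}$, and these are non-negative by (4). So $y\ge0$.

From $0=Er_s=y+\delta_sEv_s$ we obtain $\delta_s<0$ and $r_s=\delta_s(v_s-Ev_s)$. This is negative at $j_s$, which contradicts (4).

*Remaining stages.* We now have $Er_s=0$ for all $s$, so (4) and (5) give $r_s(j_s)=0$ for all $s$. At the first stage of a round with $\delta_s\ne0$, we would have $r_s(j_s)=\delta_sv_s(j_s)\ne0$. ∎

### 5.3. The Dichotomy

**Proposition 5.4.** *If $M$ has a torsion obstruction, then liveness is undecidable for $M$.*

*Proof.* Consider programs with one register, initially $1$. An instruction $(a,\rho,a',\rho')$ changes the location and turns a value $aq+\rho$ into $a'q+\rho'$, where $q\in\mathbb N$. Halting is undecidable [Min67]. Indeed, encode two counters as $2^x3^y$. For $p\in\{2,3\}$, increment by $(1,0,p,0)$, decrement by $(p,0,1,0)$, and test for zero by the instructions $(p,\rho,p,\rho)$ with $0<\rho<p$. We let the halting location idle with $(1,0,1,0)$.

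Given such a program, we build an $M$-net with two ordinary *budget* counters for each residue class modulo $m$. Inserting a unit for a stage of that class increments the first and decrements the second. Extracting a unit does the opposite. The net starts with all counters at zero, raises the budgets arbitrarily, and enters $q_f$.

From $q_f$ it performs a round with $c_1=1$. After stage $s$, it chooses an instruction at the current location. One translation extracts $\rho$ units and inserts $\rho'$ units, and a self-loop extracts $a$ units and inserts $a'$ units. Thus $c'_s=aq+\rho$ and $c_{s+1}=a'q+\rho'$ for some $q$.

At the halting location, after a number of stages divisible by $m$, the net may finish the round with $(1,0,0,0)$. It then applies a word $v\in M^*$ that flushes the current zone, and returns to $q_f$.

During a round, the special counters are supported on the current set $S$, and those in $\Omega$ are never decremented. So the active counters evolve by the blocks, and they are zero after each flush.

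If the program halts, the faithful round with $c'_s=c_s$ is fireable for large budgets and restores them. It can be repeated forever.

Conversely, suppose that $q_f$ is visited infinitely often. Each pair of budgets has a constant sum, so two visits have the same budgets. The rounds between them form a balanced family. By Lemma 5.3, each is a correct halting computation. ∎

If $M$ generates a finite monoid, every obstruction is torsion. Combining Proposition 3.2, Theorem 4.5 and Proposition 5.4 gives the classification.

**Theorem 5.5** (Main Theorem). *Let $M\subseteq\mathbb N^{d\times d}$ generate a finite monoid. The following statements are equivalent, and one can decide from $M$ whether they hold:*

1. *$M$ is tame;*
2. *repeated coverability is decidable for $M$-nets;*
3. *LTL model checking over transition labels is decidable for $M$-nets.*

## 6. Liveness and Cover-Flattability

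In this section $M$ may generate an infinite monoid. The link between the two properties is a Karp–Miller argument based on cuts.

**Lemma 6.1.** *If $M$ has no nilpotent obstruction, every $M$-net is cover-flattable.*

*Proof.* A *pump* at $\nu$ is a word $g$ with idempotent pattern such that $g(\nu)\ge\nu$ and $\omega(g(\nu))=\omega(\nu)\subsetneq\omega(g^\infty(\nu))$. It *absorbs* the counters $i$ with $g[i]\subseteq\omega(\nu)$. If $\nu$ has a pump, fix one that absorbs as many counters as possible, and put $\mathrm{acc}(\nu)=g^\infty(\nu)$. Otherwise put $\mathrm{acc}(\nu)=\nu$.

Let $R$ be the closure of the initial state under the maps $\nu\mapsto\mathrm{acc}(t(\nu))$, for $t$ a transition. Every reachable state is below an element of $R$. By continuity, each element of $R$ is approximated by runs in one language $w_1^*\cdots w_r^*$: replace the pumps by large positive powers, choosing the exponents from last to first, as in [FG12, Lemma 5.17]. It therefore suffices to show that $R$ is finite.

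Otherwise König's Lemma gives pairwise distinct $\nu_0,\nu_1,\dots$ with $\nu'_l=t_l(\nu_l)$ and $\nu_{l+1}=\mathrm{acc}(\nu'_l)$. The $\nu'_l$ are also pairwise distinct. Spell each move as $t_l$ followed by one copy of its pump, if any. Along this path, patterns map infinite counters to infinite counters.

By Ramsey's Theorem, a suffix of the path splits into segments with the same idempotent pattern $e$, and with the same set $Y$ of infinite counters at their ends. Apply Lemma 3.3 to each segment with $\Omega=e[Y]$. Then $\Omega\subseteq Y\subseteq S$, and each segment has a cut $pts$.

*A cut does not lie inside a pump.* Suppose that it lies in the pump $g=g_1tg_2$ at $\nu$, and let $X=\omega(g^\infty(\nu))$, so that $g[X]=X$. The word $ts$ maps $g_1[X]$ into $Y$, hence $g_1[X]\subseteq S_p$. Therefore
$$X=g[X]\subseteq g_2[\Omega_{pt}]\subseteq g[\omega(\nu)]=\omega(\nu),$$
which contradicts the definition of a pump.

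*Two cuts give a pump.* Each cut is thus some $t_l$. Since $\Omega_p\subseteq\omega(\nu_l)\subseteq S_p$, we have $\omega(\nu'_l)=\Omega_{pt}$. By Dickson's Lemma, choose cuts $l<l'$ in non-adjacent segments with the same $t$, the same patterns for $p$ and $s$, and $\nu_l\le\nu_{l'}$. Write $\Omega'=\Omega_{pt}$. Because $\nu'_l\ne\nu'_{l'}$ and $t[S_p]\subseteq\Omega'$, some $c\notin S_p$ has $\nu_l(c)<\nu_{l'}(c)$.

Replace the pumps between $\nu'_l$ and $\nu'_{l'}$ by large powers, so that the resulting word $w$ attains the finite entries of $\nu'_{l'}$. Its pattern is that of $s\,e\,p\,t$. This pattern is idempotent and maps $\Omega'$ onto itself, so $w(\nu'_l)=\nu'_{l'}\ge\nu'_l$.

If $w[t[c]]\subseteq\Omega'$, applying $s$ would give $e[(ts)[c]]\subseteq\Omega$, that is, $c\in S_p$. So $w[t[c]]\not\subseteq\Omega'$, and every further iteration of $w$ strictly increases a finite counter. Hence $w$ is a pump at $\nu'_l$.

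*This pump absorbs too much.* Some pump $g$ was therefore chosen at $\nu'_l$, and $w=g^Nw'$ with $N\ge1$. We have $w'[\Omega']=w[\Omega']=\Omega'$, so $w$ absorbs every counter that $g$ absorbs. It also absorbs all of $X=\omega(\nu_{l+1})$, since $w[X]=w'[X]\subseteq\omega(\nu'_{l'})=\Omega'$. But $g[X]=X\not\subseteq\Omega'$, so $g$ does not. This contradicts the choice of $g$. ∎

**Theorem 6.2.** *For any finite $M\subseteq\mathbb N^{d\times d}$, if liveness is decidable for $M$, then every $M$-net is cover-flattable. The converse fails, even for finite monoids.*

*Proof.* A nilpotent obstruction is torsion, so the first claim follows from Proposition 5.4 and Lemma 6.1.

For the second, let $0$ be the zero $3\times3$ matrix, and for $\kappa=1,2$ put
$$A_\kappa(x,y,z)=(0,\ \kappa x+z,\ x+z).$$
Then $A_1^2=A_1$, and $A_2^r=A_1$ for all $r\ge2$.

The set $\{A_1,0\}$ is tame, because a cycle either has a zero block or satisfies $W_tB_t=B_t$. The set $\{A_2,0\}$ has the same patterns, so it has no nilpotent obstruction. All its nets are therefore cover-flattable.

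However, the matrix $0$ flushes the zone $(\{1,2,3\},\emptyset)$. The loop labeled $A_2$ at this zone is a torsion obstruction, since $A_1\not\ge A_2$. So liveness is undecidable for $\{A_2,0\}$. ∎

The Clover procedure thus terminates on every $\{A_2,0\}$-net, including all products with Büchi automata, although liveness is undecidable for these nets. The assertion from [FG12, Section 5] recalled in the introduction needs a further hypothesis. The example also shows that decidability depends on the values of the matrix entries, and not only on which entries are zero.

## 7. Application: Transfers, Copies and Resets

A *weighted transfer* is a matrix with at most one non-zero entry in each column. A *weighted copy* is a matrix with at most one in each row. Either kind may generate an infinite monoid.

**Theorem 7.1.** *Let $M$ consist only of weighted transfers, or only of weighted copies. Then liveness is decidable for $M$ iff $M$ is tame, iff every $M$-net is cover-flattable.*

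*Proof.* Tameness implies the other two properties, by Theorem 4.5 and Lemma 6.1. Assume that $M$ has an obstruction. We first make it nilpotent.

Form the graph whose vertices are the active counters at each position of the cycle, with an arc for each non-zero entry of a block. Call a vertex *recurrent* if it lies on a cycle of this graph. A column of $B_t$ satisfies $W_t^{\,r}B_te_i\ge B_te_i$ for some $r\ge1$ if its source is recurrent, or if all its targets are. Taking a common multiple of the exponents shows that each block has an arc with neither end recurrent.

For transfers, the only successor of a recurrent vertex is recurrent, so we may add all recurrent vertices to the sets $\Omega$. For copies, the only predecessor of a recurrent vertex is recurrent, so we may remove them from the sets $S$. Either way we obtain a cycle with non-zero blocks and nilpotent product. Liveness is undecidable by Proposition 5.4.

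Now take the stages of this nilpotent obstruction. Consider the net that starts from $e_{i_1}$ and cycles through them, with a self-loop adding $2e_{i_{s+1}}-v_s$ after stage $s$. Its active counters are unbounded.

A word that can be fired twice in a row is either a power of one self-loop, which decreases the counter $j_s$, or goes around the whole cycle, in which case its block product is nilpotent. In both cases, iterating it from bounded active values yields bounded active values. By induction on $r$, the active counters are bounded along every language $w_1^*\cdots w_r^*$. So the net is not cover-flattable. ∎

**Corollary 7.2.** *Let each matrix of $M$ reset a set of counters and leave the others unchanged. Then liveness is decidable for $M$ iff these sets form a chain under inclusion.*

*Proof.* For a chain, the largest reset in a cycle satisfies $W_tB_t=B_t$. Two incomparable sets $R_1,R_2$ give a nilpotent obstruction of length two at the zone $(R_1\cup R_2,\emptyset)$. ∎

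We finish with classes in the style of [BR21], where an operation may be applied to any counters.

**Corollary 7.3.** *Let $\mathcal C$ be a class of square matrices over $\mathbb N$, closed under $A\mapsto A\oplus1$ and under conjugation by permutation matrices. Liveness is decidable for nets with matrices in $\mathcal C$ iff every matrix in $\mathcal C$ is entrywise above a permutation matrix.*

*Proof.* If the condition holds, every product $W$ of matrices from $\mathcal C$ has a power $W^r\ge I$. All finite sets of such matrices are then tame, and Theorem 4.5 applies.

Otherwise Hall's Theorem gives a $d\times d$ matrix $A\in\mathcal C$ and a set $X$ with $|A[X]|<|X|$. Let $M$ be the set of conjugates of $A\oplus1$. Take a zone with $|\Omega|=|X|-1$ and two active counters $x,y$. Some matrix of $M$ fixes $y$ and maps $\Omega\cup\{x\}$ into a set $\Omega'\not\ni y$ of size $|X|-1$.

Choose $x'\notin\Omega'\cup\{y\}$. We obtain an edge to the zone $(\Omega'\cup\{y,x'\},\Omega')$, whose block keeps $y$ and annihilates $x$. Repeat with $(y,x')$ in place of $(x,y)$. All blocks are non-zero, and two consecutive blocks have product zero. The construction eventually repeats a configuration, which yields a nilpotent obstruction. ∎

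The decidable side includes post-self-modifying nets, whose matrices satisfy $A\ge I$.

## 8. Conclusion and Perspectives

For affine nets over a finite monoid of matrices, tameness determines whether liveness is decidable. The clover does play a part in the algorithm, as the invariant that certifies negative answers. Being able to compute it is necessary for decidable liveness, but it is not sufficient.

One case remains unclassified: sets that have obstructions, none of which is torsion. The proof of Lemma 5.3 does not apply there, because leftover tokens may multiply without bound, and we do not know whether tameness is still necessary. The complexity of liveness for tame sets is also open, since the enumeration of invariants gives no bound.
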